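\documentclass[aps,pra,nofootinbib]{revtex4}
\usepackage{bm,amssymb,amsmath}
\newcommand{\trace}{\mathop{\rm Tr}\nolimits}
\newcommand{\Var}{\mathop{\rm Var}\nolimits}
\newcommand{\Cov}{\mathop{\rm Cov}\nolimits}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\id}{\openone}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\qed}{\hfill$\square$\par\vskip12pt}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Memory versus Dark Counts: Sharp High-Dimensional Limits\\
for Additive Filters in Quantum Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kalman filter tomography replaces the measurement record by a fixed
number of running sums. We determine how much information any such
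method must lose, for Poisson counts of known brightness and in the
limit of many independently drawn settings. The loss is expressed as an
equivalent background: the least $a$ such that, for every design and
state, the sums carry at least as much Fisher information as the complete
record would carry with $a$ dark counts per setting.

As the dimension $D$ grows, the best filter of the size of a covariance
matrix has a background of exactly two counts. An explicit Kalman filter
attains this value, and no filter with $o(D^6)$ sums improves it. With
$o(D^4)$ sums the background diverges. With $M$ sums, where
$\log D\ll\log M\le D^{o(1)}$, the optimal background is
$(\pi^2/8+o(1))\log D/\log M$, even if the list of settings is supplied
for free. We also show that, for Haar-random projectors and nearly pure
states, filters of polynomial size lose an unbounded factor in
information, even when tailored to that design.
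\end{abstract}
\maketitle

\section{Introduction}

Audenaert and Scheel \cite{AS} proposed to reconstruct quantum states
with a Kalman filter. The counts from each measurement setting are
converted into a Gaussian factor, the factors are multiplied, and the
result is a mean state with a covariance matrix from which error bars
are obtained. The method is meant to serve for any setup. It is
indifferent to the order of the data, and it stores about $D^4$ numbers
for a $D$-dimensional system, however long the experiment runs.

The exact likelihood is not Gaussian, so something is lost. The
difficulty is most visible for outcomes with few clicks, which in
\cite{AS} are handled by a pseudocount. One may hope that a better
conversion rule would remove the loss, or that storing third and fourth
moments would, or that some entirely different set of numbers would.
The purpose of this paper is to find out how far such improvements can go.

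We consider all \textit{additive filters}. Such a filter has $M$
registers, and adds to them an arbitrary square-integrable function of
the current setting and count. To compare filters we use a unit familiar
from the laboratory. Dark counts also destroy information, and they too
do most harm where clicks are rare. We therefore ask how many dark counts
per setting are as harmful, in the worst case, as keeping only the
registers.

In high dimension the answer is sharp. With the memory of a covariance
matrix, the optimum is two dark counts, and it remains two as long as
$M=o(D^6)$. With about $D^{2k}$ registers it is a constant $a_k$, and
$a_k\sim\pi^2/(16k)$. This law persists when $k$ grows as $D^{o(1)}$.
In that range, halving the background requires squaring the memory.

The closest earlier results that we know are upper bounds. Huggins, Adams
and Broderick \cite{HAB} construct additive summaries for generalised
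linear models from polynomial approximations of the log-likelihood.
Jiang, Wang and Yang \cite{JWY} give conditions under which additive
summaries of growing dimension recover the full Fisher information.
Here we obtain matching lower bounds over all additive filters, with
their constants, for a guarantee that is uniform over designs and count
rates. Further related work, and the sources of our tools, are discussed
in Sec.~\ref{sec:discuss}.

Three restrictions apply. First, the counts are Poissonian with known
brightness; one extension to pulsed experiments is given in
Sec.~\ref{sec:fixed}. Second, the settings are drawn independently, and
information refers to the limit of many settings, taken before any limit
in $D$. Third, an increment may not depend on the current contents of
the registers. The filter of \cite{AS} has this property. A filter that
relinearises about its running estimate does not, and is not covered.

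Sec.~\ref{sec:background} contains the definitions.
Sec.~\ref{sec:theory} states and proves the general results. We apply
them to Kalman filters in Sec.~\ref{sec:kalman}, and treat Haar-random
projectors in Sec.~\ref{sec:haar}. Two calculations with orthogonal
polynomials are placed in the appendices.

\section{Theoretical Background}\label{sec:background}

\subsection{Notations}

We write $P_\lambda(f)=e^{-\lambda}\lambda^f/f!$, and $\E_\lambda$,
$\Var_\lambda$ for mean and variance over $f\sim P_\lambda$. We use the
Stein--Chen identity \cite{chen}
\be\label{eq:stein}
\E_\lambda[f\,h(f-1)]=\lambda\,\E_\lambda h(f),
\ee
and the following consequence of the Cauchy--Schwarz inequality:
\be\label{eq:two}
[h(f)-h(0)]^2\le\left[P_\lambda(f)^{-1}+P_\lambda(0)^{-1}\right]\Var_\lambda h .
\ee
The letters $c$ and $C$ denote positive constants that may change from
line to line.

\subsection{The Counting Model}

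A \textit{setting} is a positive semidefinite $D\times D$ matrix $\Pi$,
namely a POVM element multiplied by the brightness. In the state $\rho$
it gives a count $f\sim P_\lambda$ with $\lambda=\trace\rho\Pi$. A
\textit{design} is a probability distribution of settings with bounded
support.

A \textit{problem} consists of a design, a state $\rho$ for which
$\lambda$ is bounded away from zero on that design, and a traceless
Hermitian $X$ such that $\rho+\theta X$ is a state for small $|\theta|$.
With $x=\trace X\Pi$, the score and the Fisher information per setting
for $\theta$, at $\theta=0$, are
$$
S=x\,(f/\lambda-1),\qquad I=\E S^2=\E\,\frac{x^2}{\lambda}.
$$
A known Poisson background of mean $a$ per setting would lower the
information to
\be\label{eq:Ia}
I_a=\E\,\frac{x^2}{\lambda+a}
=I-\E\left[\frac{x^2}{\lambda^2}B_a(\lambda)\right],
\qquad B_a(\lambda):=\frac{a\lambda}{\lambda+a}.
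\ee

\subsection{Additive Filters}

An \textit{additive filter} with $M\ge1$ registers is a measurable map
$\bm t(\Pi,f)\in\mathbb R^M$ that has finite second moments in every
problem. From $m$ settings it keeps $\bm T=\sum_{j=1}^m\bm t(\Pi_j,f_j)$.

A static Kalman filter with measurement matrix $\bm H$, measurement value
$z$ and measurement variance $\Theta$ updates its mean $\bm\mu$ and
covariance $\bm\Sigma$ by
$$
\bm\Sigma^{-1}\mapsto\bm\Sigma^{-1}+\bm H^*\Theta^{-1}\bm H,\qquad
\bm\Sigma^{-1}\bm\mu\mapsto\bm\Sigma^{-1}\bm\mu+\bm H^*\Theta^{-1}z .
$$
It is thus additive whenever $z$ and $\Theta$ depend only on the current
setting and count. A later restriction to physical states is a function
of the registers and adds no information.

The information retained by a filter is
\be\label{eq:J}
J=I-\min_{\bm c}\Var(S-\bm c\cdot\bm t).
\ee
This is the usual information of the method of moments
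\cite{hansen,JWY}. For $\theta=h/\sqrt m$, the vector
$(\bm T-m\E\bm t)/\sqrt m$, centred at $\theta=0$, tends to a Gaussian
with mean $h\Cov(\bm t,S)$ and covariance $\Cov(\bm t)$ \cite{vdV}, and
$J$ is the Fisher information of that Gaussian about $h$. In particular,
a consistent estimator of $\theta$ that is a differentiable function of
$\bm T/m$ has asymptotic variance at least $1/(mJ)$. Some regularity of
this kind has to be imposed, since the digits of one real number could
otherwise hold the entire record.

The settings may have been generated from a short seed, so that they can
be recalled without being stored. To allow for this we also define
\be\label{eq:Jplus}
J^+=I-\min_{\bm c}\E\Var(S-\bm c\cdot\bm t\,|\,\Pi)\ \ge J .
\ee
This amounts to supplying every function of $\Pi$ alone as a free
register.

The \textit{equivalent background} of a filter is the infimum of those
$a>0$ for which $J\ge I_a$ in every problem, with $\inf\emptyset=\infty$.
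We write $A(D,M)$ for its infimum over all filters with at most $M$
registers. Using $J^+$ instead defines the $+$-background and
$A^+(D,M)\le A(D,M)$.

\subsection{Functions of a Random Pure State}\label{sec:harm}

We need some standard facts (\cite{rudin}, Ch.~12). Let $u$ be a
Haar-random unit vector in $\C^d$, $d\ge2$. The square-integrable
functions of $\proj u$ decompose into inequivalent irreducible
$U(d)$-spaces $\cH_l$, $l\ge0$, whose dimensions
\be\label{eq:dim}
N_l=\frac{2l+d-1}{d-1}\binom{d+l-2}{l}^2
\ee
increase with $l$. For a unit vector $v$, the overlap
$\tau=|\langle u|v\rangle|^2$ has density $(d-1)(1-\tau)^{d-2}$. The
orthonormal polynomial $Z_{l,v}$ of degree $l$ in $\tau$ belongs to
$\cH_l$. By Schur's lemma, for Haar-random $v$,
\be\label{eq:schur}
\E_v\,|Z_{l,v}\rangle\langle Z_{l',v}|=\delta_{ll'}\,P_{\cH_l}/N_l ,
\ee
where $P_{\cH_l}$ is the orthogonal projector on $\cH_l$.

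\section{The Equivalent Background of an Additive Filter}\label{sec:theory}

\subsection{Overview}

The optimisation over filters, designs and states reduces to a problem in
the single variable $\lambda$. A \textit{residual of degree $k$} is a
sequence of real polynomials $Q_0,Q_1,\ldots$ of degree at most $k$ with
$Q_f(0)=f$. Let $a_k$ be the infimum of those $a$ for which some residual
of degree $k$ obeys
\be\label{eq:res}
\E_\lambda\,Q_f(\lambda)^2\le B_a(\lambda)
\ee
for all $\lambda>0$. Define $a_k^+\le a_k$ in the same way from
\be\label{eq:resplus}
\Var_\lambda Q_f(\lambda)\le B_a(\lambda).
\ee

\begin{theorem}\label{th:fixed}
Fix $k\ge1$. If $M\ge\binom{D^2+k}{k}$, then $A(D,M)\le a_k$. If
$D\to\infty$ and $M=o(D^{2k+2})$, then $\liminf A(D,M)\ge a_k$. Both
statements also hold for $A^+$ and $a_k^+$.
\end{theorem}

We show in Sec.~\ref{sec:kalman} that $a_1=\infty$ and $a_2=2$. The next
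result treats large $k$, and allows $k$ to grow with $D$.

\begin{theorem}\label{th:sharp}
For every $\eta>0$ there is a constant $C$ such that, for all integers
$k\ge C$ and $D\ge2$,
\begin{align}
M\ge\binom{D^2+k}{k}\quad&\Longrightarrow\quad
A(D,M)\le a_k\le(1+\eta)\frac{\pi^2}{16k},\label{eq:up}\\
1\le M\le\left(\frac{D}{Ck}\right)^{2k}\quad&\Longrightarrow\quad
A^+(D,M)\ge(1-\eta)\frac{\pi^2}{16k}.\label{eq:low}
\end{align}
Consequently $a_k\sim a_k^+\sim\pi^2/(16k)$. If $D\to\infty$ and
$\log D\ll\log M\le D^{o(1)}$, then
\be\label{eq:law}
A(D,M)\sim A^+(D,M)\sim\frac{\pi^2}{8}\,\frac{\log D}{\log M}.
\ee
\end{theorem}

Taking $k$ proportional to $D$ in (\ref{eq:low}) shows in addition that a
background $o(1/D)$ requires at least $e^{cD}$ registers.

\subsection{Filters from Residuals}\label{sec:poly}

We first prove the upper bounds of Theorem~\ref{th:fixed}. Let $Q$ be a
residual of degree $k$ obeying (\ref{eq:res}) or (\ref{eq:resplus}), and
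write
\be\label{eq:Qq}
Q_f(\lambda)=f-\lambda-\lambda q_f(\lambda),\qquad
q_f(\lambda)=\sum_{j=0}^{k-1}c_{f,j}\lambda^j .
\ee
For each $j$, and each monomial of degree $j+1$ in the $D^2$ real
coordinates of $\Pi$, let one register accumulate $c_{f,j}$ times that
monomial. There are fewer than $\binom{D^2+k}{k}$ registers.

These have finite second moments. Indeed, the $c_{f,j}$ are fixed linear
combinations of the values of $q_f$ at $k$ points $\lambda_i$, which we
may take above the range of $\lambda$ in a given problem. Each
$q_f(\lambda_i)$ is square summable against $P_{\lambda_i}$, and
$P_\lambda\le e^{\lambda_i}P_{\lambda_i}$.

For every $\rho$ and $X$, the function $g=x\,q_f(\lambda)$ is a linear
combination of the increments, and $S-g=xQ_f(\lambda)/\lambda$. By
(\ref{eq:Ia}), inequality (\ref{eq:res}) gives $J\ge I_a$, and
(\ref{eq:resplus}) gives $J^+\ge I_a$. \qed

Our explicit residuals will have the form
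\be\label{eq:unbiased}
Q_f=f\,r_{f-1}-\lambda\,r_f,\qquad \deg r_f\le k-1,\quad r_f(0)=1 .
\ee
By (\ref{eq:stein}), $\E_\lambda Q_f=0$. Hence $g$ has mean zero at every
setting, and the registers supply an unbiased estimating equation that
can be written down without knowing the design. Expanding $Q_f^2$ and
using (\ref{eq:stein}) turns (\ref{eq:res}) into
\be\label{eq:rcond}
\E_\lambda r_f^2+\lambda\,\E_\lambda(r_{f+1}-r_f)^2\le\frac{a}{\lambda+a}.
\ee

\subsection{Residuals from Filters}\label{sec:key}

Conversely, a filter with few registers and a small background yields
functions that are close to a residual. Put $d=\lfloor D/2\rfloor\ge2$.
For $0<\epsilon\le1/2$, let $\pi_{d,\epsilon}$ be the law of
$\epsilon+d\tau/2$, with $\tau$ as in Sec.~\ref{sec:harm}. Its density is
\be\label{eq:density}
\frac{2(d-1)}{d}\left(1-\frac{2(\lambda-\epsilon)}{d}\right)^{d-2},
\qquad\epsilon\le\lambda\le\epsilon+d/2 .
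\ee
Since $\E(d\tau)^j\le j!$, the mean of $e^\lambda$ under this law is at
most $2e^{1/2}$.

\begin{lemma}\label{lem:key}
Suppose a filter with $M$ registers has background at most $a>0$. Let
$k\ge1$ and $\delta=(M+1)/(N_kN_1)$. Then there are functions $q_f$ and
polynomials $p_f$ of degree less than $k$ such that
$Q_f=f-\lambda-\lambda q_f$ obeys (\ref{eq:res}) for
$\pi_{d,\epsilon}$-almost every $\lambda$, and
\be\label{eq:close}
\|q_f-p_f\|_{L^2(\pi_{d,\epsilon})}\le C_f\,\epsilon^{-f-1}\sqrt\delta ,
\ee
where $C_f$ depends only on $f$. If instead the $+$-background is at most
$a$, the same holds with (\ref{eq:resplus}) in place of (\ref{eq:res}),
and with $q_0=0$.
\end{lemma}

\textit{Proof.} Let $u,u'$ be independent Haar vectors in $\C^d$, and let
$v,v'$ be unit vectors to be chosen later. Padding with a zero block if
$D$ is odd, set
$$
\Pi=\frac{d\,\proj u}{2(1-\epsilon)}\oplus d\,\proj{u'},\qquad
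\rho=(1-\epsilon)\proj v\oplus\frac{\epsilon\id}{d},\qquad
X\propto0\oplus\left(\proj{v'}-\frac{\id}{d}\right).
$$
Then $\lambda=\epsilon+d|\langle u|v\rangle|^2/2$ has law
$\pi_{d,\epsilon}$. We scale $X$ so that $x=Z_{1,v'}(u')$. Thus
$\E x^2=1$, and $x$ is independent of $\lambda$. Expectations in this
proof refer to this reference design, which does not depend on $v,v'$.

\textit{Step 1: one combination of registers works for all $\lambda$.}
For $g=c_0+\bm c\cdot\bm t$ put
$$
\ell_g(\lambda)=\E[(S-g)^2\,|\,\lambda]-B_a(\lambda)/\lambda^2 .
$$
In the $+$ case, first replace $\bm t(\Pi,f)$ by
$\bm t(\Pi,f)-\bm t(\Pi,0)$, which leaves $J^+$ unchanged. Then take
$c_0=0$, and use $\Var(S-g|\Pi)$ in place of $(S-g)^2$.

Let $\chi(s)=\sqrt{1+\max(s,0)^2}-1$. This function is convex and
continuously differentiable, with $\chi(s)\ge s-1$ and $0\le\chi'\le1$.
Moreover $\chi'(s)>0$ exactly when $s>0$. The convex function
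$g\mapsto\E\chi(\ell_g)$ is coercive once we factor out the combinations
that vanish almost surely (in the $+$ case, those with zero conditional
variance). It therefore has a minimiser $g$.

Put $\gamma(\lambda)=\chi'(\ell_g(\lambda))$. The first-order condition
says that $g$ also minimises the convex quadratic
$g'\mapsto\E[\gamma\,\ell_{g'}]$. Suppose $\E\gamma>0$, and reweight the
reference design by $\gamma/\E\gamma$. In the resulting problem,
(\ref{eq:Ia})--(\ref{eq:Jplus}) show that $I_a-J$, respectively
$I_a-J^+$, equals $\E[\gamma\,\ell_g]/\E\gamma>0$. This contradicts the
hypothesis. Hence $\ell_g\le0$ almost everywhere.

\textit{Step 2: averaging over settings with the same $\lambda$.}
Write $G_f(\Pi)=g(\Pi,f)$ and $S_f(\Pi)=x(f/\lambda-1)$, and define
$q_f(\lambda)=\E[xG_f|\lambda]$. Then
$Q_f=\lambda\,\E[x(S_f-G_f)|\lambda]$. The Cauchy--Schwarz inequality and
Step 1 give (\ref{eq:res}). In the $+$ case we apply the same argument
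after subtracting from $S-g$ its mean given $\Pi$, and obtain
(\ref{eq:resplus}).

We also need a bound on $G_f$. We have $B_a/\lambda^2\le1/\epsilon$,
$P_\lambda(f)^{-1}\le f!\,\epsilon^{-f}e^\lambda$ and
$\|S_f\|\le(f+1)/\epsilon$. Since $\E e^\lambda$ is bounded, Step 1 gives
\be\label{eq:Gnorm}
\|G_f\|\le C_f\,\epsilon^{-f-1}
\ee
in $L^2$ of the reference design. In the $+$ case this uses
(\ref{eq:two}) and $G_0=0$.

\textit{Step 3: choice of $v,v'$.}
Let $P_f$ be the projector on the span of $1$ and the components of
$\bm t(\cdot,f)$. It has rank at most $M+1$ and does not depend on
$v,v'$. Put
$$
\Delta_f=\sum_{l\ge k}\|P_f(Z_{l,v}\otimes Z_{1,v'})\|^2 .
$$
For independent Haar vectors $v,v'$, Eq.~(\ref{eq:schur}) gives
$$
\E_{v,v'}\Delta_f=\sum_{l\ge k}
\frac{\trace[P_f(P_{\cH_l}\otimes P_{\cH_1})]}{N_lN_1}\le\delta .
$$
We can thus choose $v,v'$ with $\sum_f2^{-f-1}\Delta_f\le\delta$, and
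carry out Steps 1 and 2 for this pair. The $l$-th coefficient of $q_f$ in
the orthonormal polynomials of $\pi_{d,\epsilon}$ is
$\langle G_f,Z_{l,v}\otimes Z_{1,v'}\rangle$. Let $p_f$ consist of the
terms with $l<k$. As $G_f=P_fG_f$, we get
$\|q_f-p_f\|^2\le\Delta_f\|G_f\|^2$. Now (\ref{eq:close}) follows from
(\ref{eq:Gnorm}). \qed

\subsection{The Lower Bound at Fixed Degree}\label{sec:fixed}

We complete the proof of Theorem~\ref{th:fixed}. Suppose that along a
sequence $D\to\infty$ there are filters with $M=o(D^{2k+2})$ and
background at most $a<\infty$. By (\ref{eq:dim}), $\delta\to0$. Apply
Lemma~\ref{lem:key} with $\epsilon=1/\log(1/\delta)$. The right-hand side
of (\ref{eq:close}) then tends to zero for every $f$.

The density (\ref{eq:density}) tends to $2e^{-2\lambda}$, locally
uniformly on $(0,\infty)$. Along a subsequence, therefore,
$q_f-p_f\to0$ almost everywhere, for every $f$. On $[1,2]$ each $q_f$ is
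essentially bounded, uniformly in $D$. This follows from (\ref{eq:res}),
or in the $+$ case from (\ref{eq:resplus}), (\ref{eq:two}) and $q_0=0$.
So the coefficients of each $p_f$ are bounded, and they all converge along
a diagonal subsequence.

Through (\ref{eq:Qq}), the limiting polynomials define a residual of
degree $k$. By Fatou's lemma it obeys (\ref{eq:res}) for almost every
$\lambda$, and by a second use of that lemma for every $\lambda>0$. Thus
$a\ge a_k$. In the $+$ case we apply Fatou's lemma to
$\Var_\lambda Q_f=\frac12\sum_{f,f'}P_\lambda(f)P_\lambda(f')(Q_f-Q_{f'})^2$
and get $a\ge a_k^+$. \qed

\textbf{Remark.} The lower bound on $A$ in Theorem~\ref{th:fixed} also
holds for pulsed two-outcome measurements $\{\Pi/N,\id-\Pi/N\}$ with
$N\ge D^3$ runs, measured against the same $I_a=\E[x^2/(\lambda+a)]$.
This includes the Dirichlet rule of \cite{AS} for such measurements.
Three things change in the proof. The score is divided by $1-\lambda/N$,
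the function $B_a$ increases by $\lambda^2/(N-\lambda)$, and
$P_\lambda(f)$ is multiplied by $1+o(1)$ for each fixed $f$, uniformly in
$\lambda\le D$. These changes preserve (\ref{eq:Gnorm}) and disappear in
the limit.

\subsection{Hermite Functions and the Constant $\pi^2/16$}\label{sec:hermite}

Both halves of Theorem~\ref{th:sharp} come from one function. Let
$\nu=4n+3$, and let $\psi(\xi)$ be the multiple of
$e^{-\xi^2/2}H_{2n+1}(\xi)$ that equals $1$ at its first positive
critical point. It solves $\psi''+(\nu-\xi^2)\psi=0$. The following facts
are proved in Appendix~\ref{app:hermite}.

\begin{lemma}\label{lem:hermite}
(i) The positive critical points of $\psi$ are
$\xi_1<\dots<\xi_{n+1}<\sqrt\nu$. The values $\psi(\xi_j)$ alternate in
sign and do not decrease in modulus.

(ii) As $n\to\infty$, $\psi(y/\sqrt\nu)\to\sin y$ locally uniformly,
together with the derivative in $y$, and $\xi_1\sqrt\nu\to\pi/2$.

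(iii) For each $\eta>0$ and all large $n$ there is a polynomial $R_n$ of
degree $n$ with $R_n(0)=1$ and
$$
(1+\lambda/\alpha_n)R_n(\lambda)^2\le e^\lambda\quad(\lambda\ge0),
\qquad\alpha_n:=(1+\eta)\frac{\pi^2}{16n}.
$$
\end{lemma}

For the rest of this Section fix a small $\eta>0$. Constants may depend
on it. Taking $s(\lambda)=R_{n_0}(\eta\lambda)$ with a fixed large $n_0$,
we have a polynomial such that
\be\label{eq:s}
s(0)=1,\qquad(1+2\lambda)s(\lambda)^2\le e^{\eta\lambda}\quad(\lambda\ge0).
\ee

\subsubsection{The construction}

We prove (\ref{eq:up}). Let $k$ be large, $n=k-1-n_0$ and
$n'=\lfloor(k-3)/2\rfloor$. In (\ref{eq:unbiased}) take
$$
r_0(\lambda)=s(\lambda)R_n\big((1-\eta)\lambda\big),\qquad
r_f(\lambda)=\left(1-\frac\lambda f\right)^2
R_{n'}\!\left(\frac{\lambda}{20f}\right)^2\quad(f\ge1).
$$
By $(r_{f+1}-r_f)^2\le2r_{f+1}^2+2r_f^2$ and (\ref{eq:stein}), the
left-hand side of (\ref{eq:rcond}) is at most
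\be\label{eq:sum}
\sum_{f\ge0}P_\lambda(f)(1+2\lambda+2f)\,r_f(\lambda)^2 .
\ee
By (\ref{eq:s}) and Lemma~\ref{lem:hermite}(iii), the term $f=0$ is at
most $\alpha/(\lambda+\alpha)$, where $\alpha=\alpha_n/(1-\eta)$. For
$f\ge1$ the same lemma gives
$$
r_f^2\le\frac{(1-\lambda/f)^4e^{\lambda/(10f)}}{(1+ck\lambda/f)^2}
\le\frac{C}{(1+k\lambda)^2}\,\frac{(f-\lambda)^4}{f^2}\,e^{\lambda/(10f)} .
$$
We claim that
$$
\sum_{f\ge1}P_\lambda(f)\,(f+\lambda)\frac{(f-\lambda)^4}{f^2}\,
e^{\lambda/(10f)}\le C\lambda .
$$
For $\lambda\le1$ the sum is at most $C\E_\lambda f^3\le C\lambda$. Let
$\lambda>1$. The terms with $f\ge\lambda/2$ contribute at most
$(C/\lambda)\E_\lambda(f-\lambda)^4\le C\lambda$. The event $f<\lambda/2$
has probability at most $e^{-\lambda/8}$, so the other terms contribute
at most $2\lambda^5e^{\lambda/10-\lambda/8}\le C$. This proves the claim.

Hence (\ref{eq:sum}) is at most
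$\alpha/(\lambda+\alpha)+C\lambda/(1+k\lambda)^2$. For $a=(1+\eta)\alpha$,
which is of order $1/k$,
$$
\frac{a}{\lambda+a}-\frac{\alpha}{\lambda+\alpha}
=\frac{\eta\alpha\lambda}{(\lambda+a)(\lambda+\alpha)}
\ge\frac{ck\lambda}{(1+k\lambda)^2}.
$$
So (\ref{eq:rcond}) holds for all $\lambda$ once $k$ is large. Since
$\eta$ was arbitrary, (\ref{eq:up}) follows. \qed

\subsubsection{The lower bound at growing degree}

We prove (\ref{eq:low}) by counting sign changes. Now let $n=k+n_0$, and
put
$$
\xi_0=\frac{\pi}{2}\sqrt{\frac{1-\eta}{\nu}},\qquad
a=\frac{\xi_0^2}{1+\eta},\qquad
\lambda=\frac{\xi^2-\xi_0^2}{1+\eta}.
$$
The last equation is a change of variable, under which
$\xi^2/\xi_0^2=1+\lambda/a$. Suppose a filter with
$1\le M\le(D/(C_0k))^{2k}$ has $+$-background at most $a$. Then
$D\ge C_0k$, and (\ref{eq:dim}) gives $\delta\le2(3/C_0)^{2k}$. We derive
a contradiction for large $C_0$ and $k$. The constants $c,C$ below do not
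depend on $C_0$.

Define $\kappa>0$ by $\sin(\frac\pi2\sqrt{1-\eta})=1-4\kappa$. By
Lemma~\ref{lem:hermite}(ii), for large $k$ we have $\xi_0<\xi_1$ and
$\psi(\xi_0)\le1-3\kappa$. By part (i) and the differential equation,
$|\psi''|\le\nu|\psi(\xi_j)|$ on $[0,\xi_j]$. Taylor's theorem gives
\be\label{eq:signs}
(-1)^{j-1}\psi\ge1-\kappa\quad\text{on}\quad
U_j:=[\xi_j-\sqrt{2\kappa/\nu},\ \xi_j].
\ee
In particular these $n+1$ intervals are disjoint. By part (ii), the first
begins at least $c/\sqrt\nu$ to the right of $\xi_0$. In the variable
$\lambda$, they therefore lie in $[c/n,\nu]$ and have length at least
$c/n$.

Apply the $+$ case of Lemma~\ref{lem:key} with $\epsilon=n^{-2}$. For
large $C_0$ we have $\nu\le d/4$, so the density (\ref{eq:density}) is at
least $e^{-4\nu}$ on these intervals. Each of them thus has
$\pi_{d,\epsilon}$-measure at least $e^{-Ck}$. By (\ref{eq:close}), each
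$U_j$ contains a point $\zeta_j$ at which (\ref{eq:resplus}) holds and
\be\label{eq:point}
|q_1-p_1|\le e^{Ck}\sqrt\delta .
\ee
Since $Q_1-Q_0=1-\lambda q_1$, inequalities (\ref{eq:two}) and
(\ref{eq:resplus}) give, at these points,
\be\label{eq:q1}
(1+\lambda/a)(1-\lambda q_1)^2\le(1+\lambda)e^\lambda .
\ee

Consider the function
$$
\Phi(\xi)=\frac{\xi}{\xi_0}\,s(\lambda)\,[1-\lambda p_1(\lambda)]\,
e^{-(\xi^2-\xi_0^2)/2}.
$$
It satisfies $\Phi(\xi_0)=1$. By (\ref{eq:s}), (\ref{eq:point}) and
(\ref{eq:q1}), $|\Phi(\zeta_j)|\le1+Cn^2e^{Ck}\sqrt\delta$. This is at
most $1+\kappa$ when $C_0$ is large.

The difference $(1-2\kappa)\Phi-\psi$ is positive at $\xi_0$. At
$\zeta_j$ it has the sign $(-1)^j$, by (\ref{eq:signs}) and
$(1-2\kappa)(1+\kappa)<1-\kappa$. It therefore has at least $n+1$
positive zeros. But it equals $\xi e^{-\xi^2/2}$ times a non-zero
polynomial of degree at most $n$ in $\xi^2$, which is a contradiction.
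As $a\ge(1-3\eta)\pi^2/(16k)$ for large $k$, and $\eta$ was arbitrary,
(\ref{eq:low}) is proved.

It remains to derive the two consequences. For fixed large $k$, apply
(\ref{eq:low}) with $k+1$ to $M=\binom{D^2+k}{k}$ and let $D$ be large.
With Theorem~\ref{th:fixed} this gives
$a_k^+\ge(1-\eta)\pi^2/(16(k+1))$. For (\ref{eq:law}), put
$K=\log M/(2\log D)$, so that $K\to\infty$ and $K=D^{o(1)}$. For large
$D$ the hypothesis of (\ref{eq:up}) holds with $k=\lfloor K\rfloor-1$,
and that of (\ref{eq:low}) with $k=\lceil(1+\eta)K\rceil$. Letting
$\eta\to0$ completes the proof of Theorem~\ref{th:sharp}. \qed

\section{Application 1: The best Kalman filter}\label{sec:kalman}

A mean and a covariance correspond to $k=2$, where the one-variable
problem can be solved exactly.

\begin{theorem}\label{th:two}
We have $a_1=\infty$ and $a_2=2$. In every dimension, the Kalman filter
that treats a count $f$ as a measurement of $\trace\rho\Pi$ with value
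and variance
\be\label{eq:rule}
z=\frac{f(f+4)}{f+3},\qquad\Theta=f+4
\ee
has equivalent background at most $2$. As $D\to\infty$,
$\liminf A(D,M)\ge2$ if $M=o(D^6)$, and $A(D,M)\to\infty$ if $M=o(D^4)$.
\end{theorem}

\textit{Proof.} We begin with the lower bounds. For a gamma distribution
of shape $f+1$ and any scale, the orthonormal (Laguerre) polynomial of
degree $j$ has squared value $\binom{f+j}{j}$ at the origin
\cite{szego}. The sum of these numbers over $j\le k$ is
$\binom{f+k+1}{k}$. By the Cauchy--Schwarz inequality, a polynomial of
degree at most $k$ with $Q_f(0)=f$ has mean square at least
$f^2/\binom{f+k+1}{k}$ under this distribution.

Multiply (\ref{eq:res}) by $\sigma e^{-\sigma\lambda}$, integrate over
$\lambda$, and use $B_a\le a$. The result is
$$
a\ge\sum_{f\ge0}\frac{\sigma}{(1+\sigma)^{f+1}}\,
\frac{f^2}{\binom{f+k+1}{k}} .
$$
As $\sigma\to0$ the geometric weights move to large $f$. The right-hand
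side tends to $\infty$ for $k=1$, and to $2$ for $k=2$.

For the upper bound take $r_f=1-\lambda/(f+4)$ in (\ref{eq:unbiased}).
Then $q_f=(z-\lambda)/\Theta$, so $xq_f$ is a linear combination of the
increments of the Kalman filter (\ref{eq:rule}). By (\ref{eq:stein}), the
left-hand side of (\ref{eq:rcond}) equals $1-\lambda\E_\lambda\phi(f)$,
where
\begin{align*}
\phi(f)&=\frac{2}{f+4}-\frac{f}{(f+3)^2}-\frac{f(f-1)}{(f+2)^2(f+3)^2}\\
&=\frac1{f+3}+\frac{1}{(f+3)^2}\left[\frac2{f+4}+\frac{5f+4}{(f+2)^2}\right]
\ \ge\ \frac1{f+3}+\frac{6}{(f+3)^2(f+4)} .
\end{align*}
The last term decreases with $f$, so
$$
f\phi(f-1)+2\phi(f)\ge
1-\frac{2}{(f+2)(f+3)}+\frac{6(f+2)}{(f+3)^2(f+4)}\ge1 ,
$$
because $3(f+2)^2\ge(f+3)(f+4)$. Taking means and using (\ref{eq:stein})
gives $(\lambda+2)\E_\lambda\phi\ge1$. This is (\ref{eq:rcond}) with
$a=2$. The last statement follows from Theorem~\ref{th:fixed}. \qed

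\noindent\textbf{Remarks.}
\begin{enumerate}
\item The ordinary Kalman mean already attains the guarantee. Consider an
informationally complete design and a flat prior on the trace-one
Hermitian matrices. The mean is then a weighted least-squares estimate,
with asymptotic covariance $W^{-1}VW^{-1}/m$. Here $W$ and $V$ are the
quadratic forms $\E[x^2/\Theta]$ and $\E[x^2q_f^2]$ in $X$. The proof
shows that $2W-V=\E[x^2\phi]\ge I_2$. Since $y\le1/(2-y)$ for $y<2$, it
follows that $W^{-1}VW^{-1}\le(2W-V)^{-1}\le I_2^{-1}$.
\item In particular, if every setting has mean count at least
$\lambda_0$, the asymptotic variance of every linear functional of the
state is at most $1+2/\lambda_0$ times the Cram\'er--Rao bound of the
complete record.
\end{enumerate}

\section{Application 2: Haar-random projectors}\label{sec:haar}

The unfavourable design in Lemma~\ref{lem:key} is chosen after the
filter. This is the appropriate test for a general-purpose method, but
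one may wonder whether a filter made for one ordinary design can escape
the loss. For Haar-random projectors it cannot.

Let $\Pi=\beta D\proj u$, with $u$ Haar-random in $\C^D$, so that the
mean count per setting is $\beta$. We wish to estimate the noise level
$\epsilon$ of
$$
\rho=(1-\epsilon)\proj v+\epsilon\id/D,\qquad X=\id/D-\proj v .
$$
In this Section $N_l$ is given by (\ref{eq:dim}) with $d=D$.

\begin{theorem}\label{th:haar}
For every $\beta>0$ there are $c,C>0$ with the following property. Let
$D\ge2$, $0<\epsilon\le1/2$, $l\ge1$ and $N_l\ge M^{1+4\beta}/\epsilon$.
For every filter with $M$ registers, which may depend on
$D,\beta,\epsilon$ but not on $v$, a set of $v$ of Haar measure at least
$1/2$ satisfies
$$
J^+\le C\log(l+1),\qquad\text{whereas}\qquad I\ge c\log(1/\epsilon).
$$
\end{theorem}

For example, let $M$ be polynomial in $D$ and $\epsilon=1/D$. Then $l$
can be taken constant, so the filter retains $O(1)$ information out of at
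least $c\log D$.

\textit{Proof.} Put $\tau=|\langle u|v\rangle|^2$ and $y=D\tau$. Then
$x=\beta(1-y)$ and $\lambda=\beta[\epsilon+(1-\epsilon)y]$. The density
of $y$ is at least $1/4$ on $[0,1/2]$, which gives the bound on $I$.

Let $g$ be the optimal combination in (\ref{eq:Jplus}), minus its mean
given $\Pi$, so that $J^+=\E[Sg]=\|g\|^2$. The function
$G(u)=g(\Pi,1)-g(\Pi,0)$ lies in a space $\mathcal F$ of dimension at
most $M$ that does not depend on $v$.

For fixed $u$, project $S$ and $g$ in $L^2(P_\lambda)$ on the vector
$1_{\{f=1\}}/P_\lambda(1)-1_{\{f=0\}}/P_\lambda(0)$. Its squared norm is
$1/(\lambda\omega)$, where $\omega=e^{-\lambda}/(1+\lambda)\ge e^{-2\lambda}$.
The part of $S$ orthogonal to it has squared norm
$x^2(1-\omega)/\lambda\le2x^2$. Since $\E x^2\le\beta^2$, we get
\be\label{eq:split}
\E[\lambda\omega G^2]\le\|g\|^2,\qquad
\|g\|^2\le\E[x\omega G]+\sqrt2\,\beta\|g\| .
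\ee

We split $x\omega$ into a part $h$ of high degree, which $\mathcal F$
hardly sees, and a part that vanishes at $y=0$. Let
$n=\lceil2\beta D\rceil$ and $b=D-1+n$. Let $r$ be the orthogonal
polynomial of degree $l$ for the weight $(1-\tau)^{b-1}$ on $[0,1]$, with
$r(0)=1$. Put $h=\beta\omega_0(1-\tau)^nr(\tau)$, where $\omega_0$ is the
value of $\omega$ at $y=0$. Under the Haar measure, $h$ is orthogonal to
all polynomials in $\tau$ of degree less than $l$. By
Appendix~\ref{app:jacobi}, $\|h\|\le\beta$.

We have $\lambda\ge\beta y/2$ and $(1-\tau)^n\le e^{-2\beta y}\le C\omega$.
Also $|x\omega-\beta\omega_0(1-\tau)^n|\le Cy\omega$. For $y\ge1$ this
follows from the previous bound. On $[0,1]$ it holds because the two
terms agree at $y=0$ and have bounded derivatives, while $\omega\ge c$.
Using Appendix~\ref{app:jacobi} again, we obtain
$$
\E\,\frac{(x\omega-h)^2}{\lambda\omega}
\le C+C\int_0^1\frac{(1-r)^2}{\tau}(1-\tau)^{b-1}\md\tau\le C\log(l+1).
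$$
By the Cauchy--Schwarz inequality and (\ref{eq:split}),
\be\label{eq:lowpart}
|\E[(x\omega-h)G]|\le C\sqrt{\log(l+1)}\,\|g\| .
\ee

It remains to bound $\E[hG]$. Let $P$ be the projector on $\mathcal F$,
and let $K(u)$ be the sum of the squares of an orthonormal basis of
$\mathcal F$. Put $Y=2\log(8M)$, so that $\Pr(y>Y)\le e^{-Y/2}=1/(8M)$.
Averaging over $v$, and using (\ref{eq:schur}) for the first inequality,
$$
\E_v\|Ph\|^2\le\beta^2M/N_l,\qquad\E_v\E_u[K1_{\{y>Y\}}]\le1/8 .
$$
By Markov's inequality, for at least half of all $v$ both quantities are
at most four times these bounds. Fix such a $v$. As $G^2\le K\|G\|^2$, at
least half of $\|G\|^2$ comes from $\{y\le Y\}$. There
$\lambda\omega\ge c\epsilon M^{-4\beta}$. Hence
$$
\E[hG]^2\le\|Ph\|^2\|G\|^2
\le C\,\frac{M^{1+4\beta}}{\epsilon N_l}\,\|g\|^2\le C\|g\|^2 .
$$
With (\ref{eq:split}) and (\ref{eq:lowpart}), this gives
$\|g\|\le C\sqrt{\log(l+1)}$. \qed

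\section{Discussion}\label{sec:discuss}

\subsection{Comparison to other Work}

The method of \v{R}eh\'a\v{c}ek, Mogilevtsev and Hradil \cite{RMH} also
reports a state and a covariance matrix. It expands the likelihood about
a maximum found from the complete record, and so is not additive. Our
bounds thus concern the cost of compressing before the state is known,
and do not say that a covariance matrix is a poor final report. For the
same reason they are compatible with the short approximately sufficient
statistics of Hayashi and Tan \cite{HT}, whose encoder sees the whole
sample. The obstruction of Suess \textit{et al} \cite{suess} is of
another kind: it is computational, and comes from the positivity
constraint.

Yamaguchi and Nozawa \cite{YN} call a statistic almost sufficient if it
retains a fixed fraction of the Fisher information at every parameter
value. Theorem~\ref{th:haar} shows that, in the sense of (\ref{eq:J}),
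filters of polynomial size cannot do so with a fraction independent of
$D$. An added background, unlike a fixed fraction, can be guaranteed in
all dimensions.

Several of our tools are borrowed. That weighting by observed counts
loses information at second order goes back to Rao \cite{rao}, and Efron
\cite{efron} explained second-order losses by curvature. The bound
$a_2\ge2$ comes from large counts and is an effect of this type.
Theorem~\ref{th:two} extends it to all filters with $o(D^6)$ registers,
and shows that one rule meets it at every count rate. Corrections for the
bias of count-dependent weights appear in \cite{mighell}. Storing
monomials to represent a polynomial approximation is the idea of
\cite{HAB}. The trace estimate in Step 3 of Lemma~\ref{lem:key} is the
standard argument that a small linear space misses most members of a
nearly orthogonal family \cite{barron}. Thresholds at integer powers of
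the dimension are familiar from random feature models \cite{GMMM}. The
counting of sign changes is Chebyshev's method, and the monotonicity
arguments in Appendix~\ref{app:hermite} are Sonin's \cite{szego}.

\subsection{Computational Resources}

The rule (\ref{eq:rule}) needs no more storage than the filter of
\cite{AS}, and one rank-one update, of $O(D^4)$ operations, per count.
The filters of Sec.~\ref{sec:hermite} need $O(D^{2k})$ registers and are
mainly of theoretical interest. Their size is not a defect of the
construction: by Theorem~\ref{th:sharp}, a small background $a$ costs
$D^{(1+o(1))\pi^2/(8a)}$ registers when $a\to0$ and $1/a=D^{o(1)}$.

Since the background is counted per setting, it is much cheaper to spend
the same number of photons on fewer and brighter settings, where the
experiment allows it. Counts from repeated settings should likewise be
added before they enter the filter.

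\section{Conclusion}

We have expressed the information lost by an additive tomographic filter
as a number of dark counts. For Poisson data in high dimension, this
number is two for the best filter of Kalman size. It is asymptotic to
$(\pi^2/8)\log D/\log M$ for the best filter with $M$ registers, when
$\log D\ll\log M\le D^{o(1)}$. The approach of \cite{AS}, with the
conversion rule (\ref{eq:rule}), is therefore asymptotically optimal in
this sense among all additive filters with $o(D^6)$ registers.

We have not found $a_k$ in closed form for $k\ge3$, nor the individual
values $a_k^+$. The behaviour of $A(D,M)$ at fixed $D$ remains open, as
does the case of unknown brightness.

\appendix
\section{Proof of Lemma~\ref{lem:hermite}}\label{app:hermite}

(i) The function $\psi$ has simple zeros at the origin and at $n$
positive points, and it vanishes at infinity. Each of the $n+1$ positive
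nodal intervals contains a maximum of $|\psi|$. There are no other
positive critical points, since $e^{\xi^2/2}\psi'$ is an even polynomial
of degree $2n+2$. Beyond $\sqrt\nu$ the function $|\psi|$ is convex, so a
critical point at $\xi\ge\sqrt\nu$ would prevent its decay. On
$(0,\sqrt\nu)$ the function $\psi^2+\psi'^2/(\nu-\xi^2)$ has derivative
$2\xi\psi'^2/(\nu-\xi^2)^2\ge0$. Hence the $|\psi(\xi_j)|$ do not
decrease.

(ii) In the variable $y=\xi\sqrt\nu$ the equation reads
$\psi_{yy}+(1-y^2/\nu^2)\psi=0$, with $\psi(0)=0$. The claim follows from
the continuous dependence of solutions on the coefficients and from our
normalisation.

(iii) The function $(\nu-\xi^2)\psi^2+\psi'^2$ has derivative
$-2\xi\psi^2$. For $\xi\ge\xi_1$ it is therefore at most $\nu-\xi_1^2$.
This has two consequences. For $\xi_1^2\le\xi^2\le\nu/2$ we have
$\psi^2\le1+2(\xi^2-\xi_1^2)/\nu$. Also $|\psi'|\le\sqrt\nu$ on
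$[\xi_1,\sqrt\nu]$, so that $|\psi|\le1+\nu$ everywhere, by (i). Put
$\sigma=\eta/2$. For large $n$ the two bounds together give
$$
\psi(\xi)^2\le e^{\sigma(\xi^2-\xi_1^2)}\qquad(\xi\ge\xi_1).
$$
Set $\xi^2=\xi_1^2+\lambda/(1+\sigma)$ and
$R_n(\lambda)=\xi_1H_{2n+1}(\xi)/[\xi H_{2n+1}(\xi_1)]$. This is a
polynomial of degree $n$ in $\lambda$ with $R_n(0)=1$, and
$$
\left(1+\frac{\lambda}{(1+\sigma)\xi_1^2}\right)R_n(\lambda)^2
=\psi(\xi)^2e^{\xi^2-\xi_1^2}\le e^\lambda .
$$
By (ii), $(1+\sigma)\xi_1^2\le\alpha_n$ for large $n$. \qed

\section{Two Jacobi integrals}\label{app:jacobi}

The polynomial $r$ of Sec.~\ref{sec:haar} is the Jacobi polynomial
$P_l^{(0,b-1)}(1-2\tau)$. Its Rodrigues formula and norm are \cite{szego}
$$
(1-\tau)^{b-1}r=\frac1{l!}\frac{\mathrm d^l}{\mathrm d\tau^l}
\left[\tau^l(1-\tau)^{l+b-1}\right],\qquad
\int_0^1r^2(1-\tau)^{b-1}\md\tau=\frac1{b+2l}.
$$
The second formula gives $\|h\|^2\le\beta^2(D-1)/(b+2l)\le\beta^2$.

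Since $(1-r)/\tau$ has degree $l-1$, it is orthogonal to $r$. We may
therefore replace $(1-r)^2/\tau$ by $(1-r)/\tau$ in the remaining
integral. For $\sigma>0$, integrating by parts $l$ times gives
$$
\int_0^1\tau^{\sigma-1}(1-r)(1-\tau)^{b-1}\md\tau
=\mathrm B(\sigma,b)-\mathrm B(\sigma,b+l)\prod_{j=1}^l\left(1-\frac\sigma j\right),
$$
where $\mathrm B$ is the beta function. Now
$\mathrm B(\sigma,b)=1/\sigma-\sum_{j=1}^{b-1}1/j+O(\sigma)$. Letting
$\sigma\to0$, we find
$$
\int_0^1\frac{(1-r)^2}{\tau}(1-\tau)^{b-1}\md\tau
=\sum_{j=1}^l\left(\frac1j+\frac1{b+j-1}\right)\le2(1+\log l).
$$

\begin{thebibliography}{99}
\bibitem{AS} K.M.R.~Audenaert and S.~Scheel, ``Quantum Tomographic
Reconstruction with Error Bars: a Kalman Filter Approach'',
arXiv:0809.3359 (2008).
\bibitem{HAB} J.H.~Huggins, R.P.~Adams and T.~Broderick, ``PASS-GLM:
polynomial approximate sufficient statistics for scalable Bayesian GLM
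inference'', arXiv:1709.09216 (2017).
\bibitem{JWY} H.~Jiang, Y.~Wang and Y.~Yang, ``Neural Estimation with
Deep Sets: Sample-Size Transfer and Statistical Efficiency'',
arXiv:2612.21119 (2026).
\bibitem{chen} L.H.Y.~Chen, Ann. Probab. \textbf{3}, 534 (1975).
\bibitem{hansen} L.P.~Hansen, Econometrica \textbf{50}, 1029 (1982).
\bibitem{vdV} A.W.~van der Vaart, \textit{Asymptotic Statistics},
(Cambridge University Press, Cambridge, 1998), Chs.~6--7.
\bibitem{rudin} W.~Rudin, \textit{Function Theory in the Unit Ball of
$\C^n$}, (Springer, New York, 1980).
\bibitem{szego} G.~Szeg\H{o}, \textit{Orthogonal Polynomials}, Fourth
Edition, (American Mathematical Society, Providence, 1975).
\bibitem{RMH} J.~\v{R}eh\'a\v{c}ek, D.~Mogilevtsev and Z.~Hradil,
New J. Phys. \textbf{10}, 043022 (2008).
\bibitem{HT} M.~Hayashi and V.Y.F.~Tan, ``Minimum Rates of Approximate
Sufficient Statistics'', arXiv:1612.02542 (2016).
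\bibitem{suess} D.~Suess, {\L}.~Rudnicki, T.O.~Maciel and D.~Gross,
``Error regions in quantum state tomography: computational complexity
caused by geometry of quantum states'', arXiv:1608.00374 (2016).
\bibitem{YN} K.~Yamaguchi and H.~Nozawa, ``On statistics which are almost
sufficient from the viewpoint of the Fisher metrics'', arXiv:2305.04199
(2023).
\bibitem{rao} C.R.~Rao, Proc. Fourth Berkeley Symp. Math. Statist.
Probab. \textbf{1}, 531 (1961).
\bibitem{efron} B.~Efron, Ann. Statist. \textbf{3}, 1189 (1975).
\bibitem{mighell} K.J.~Mighell, Astrophys. J. \textbf{518}, 380 (1999).
\bibitem{barron} A.R.~Barron, IEEE Trans. Inf. Theory \textbf{39}, 930
(1993).
\bibitem{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz and A.~Montanari,
Ann. Statist. \textbf{49}, 1029 (2021).
\end{thebibliography}
\end{document}
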